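# LATENCY CAPACITY OF A LONG-REACH EPON UNDER GATE-DRIVEN SCHEDULING WITH UNLIMITED GRANTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. GATE-driven scheduling lets a passive optical network poll its users without waiting for their requests, so that traffic capacity does not depend on reach. We ask whether reach then adds only a round trip time to delay. For one wavelength, round robin polling and unlimited gated grants, the answer is governed by a second capacity limit. With loads $\rho_i$ and $\theta_i=\rho_i/(1+\rho_i)$, the worst-case delay of leaky-bucket traffic exceeds the round trip by an amount bounded independently of reach if and only if $\sum_i\theta_i+\max_i\theta_i<1$. The largest total load that guarantees this for any number of users is $2(\sqrt2-1)\approx0.83$. Poisson traffic can also be affected. With at least three users, one of which offers more than half the traffic, and a fixed load close enough to one, long-run mean delay is asymptotically at least one and a half round trips. Placing the request at the head of each transmission restores a bounded excess at every load below one, for leaky-bucket traffic and, in the mean, for Poisson traffic of finite variance.

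## 1. INTRODUCTION

In an Ethernet passive optical network (EPON), optical network units (ONUs) share an upstream channel under the control of an optical line termination (OLT). An ONU announces its traffic in a REPORT message appended to a transmission, and the OLT answers with a grant carried by a GATE message. Every packet therefore waits at least one signalling round trip $\Delta$. In a long-reach network, $\Delta$ is much larger than a packet transmission time, and one would like to pay it only once.

Antunes, Fricker, Robert and Roberts [2] designed GATE-driven scheduling for this setting. The OLT polls continuously and sizes each grant from the REPORTs it has received so far. They showed that neither the stability region nor the mean cycle time depends on $\Delta$. In their simulations, mean delay stays near one round trip until load approaches capacity.

This suggests that delay is $\Delta+O(1)$ throughout the stability region, the second term being bounded as $\Delta$ grows. There is, however, a feedback loop. A long transmission holds up the REPORTs of all ONUs. The postponed REPORTs are large, and they cause long transmissions one round trip later. We ask when these echoes die out.

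We consider a single wavelength, round robin polling and unlimited gated grants. Let $\rho_1,\dots,\rho_N>0$ be the ONU loads, with total $\rho<1$, and set

$$\theta_i=\frac{\rho_i}{1+\rho_i},\qquad \kappa=\sum_{i=1}^N\theta_i+\max_i\theta_i .\tag{1}$$

If $\kappa<1$, delay is $\Delta+O(1)$, in the worst case for leaky-bucket traffic and in the mean for Poisson traffic of finite variance (Proposition 1). If $\kappa\ge1$, fluid sources that never exceed their rates $\rho_i$ can drive the excess to order $\Delta$ (Proposition 2). For equal loads, the case simulated with unlimited grants in [2], the condition $\kappa<1$ is just $\rho<1$. For any other load proportions it is strictly stronger.

The failure does not require carefully timed traffic. For an explicit set of stable loads with one dominant ONU, a single burst added to constant rate traffic locks the schedule into cycles of order $\Delta$ for ever (Proposition 3). Poisson traffic finds this regime by itself when $N\ge3$, one ONU offers more than half the traffic and $\rho$ is close enough to one (Proposition 4). Finally, if the REPORT precedes the data, the bounds of Proposition 1 hold for all $\rho<1$ (Proposition 5).

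*Related work.* Altman, Foss, Riehl and Stidham [1] bound polling systems under the traffic constraints of Cruz [5]. They assume that each cycle serves at least the work present at its start, which fails when REPORTs are delayed. Grouping cycles restores the assumption but yields only an excess of order $\Delta$ (Lemma 1). The two-phase gated model of van der Mei and Resing [10] delays requests by a fixed number of cycles. Here the delay is a fixed time, and the number of cycles it contains depends on the state.

Aurzada et al. analyze REPORT-driven gated service, and show for a single ONU that reporting at the start of a transmission can reduce delay [3]. They also find multi-cycle transmission patterns in offline WDM scheduling with asymmetric loads [4]. This is the closest precedent we know for the regime of Section 4, although it concerns a different scheduler. Song, Kim and Mukherjee [9] interleave a fixed number of polling threads and tune them to prevent one from absorbing the others. Mercian, McGarry and Reisslein [8] compare the two REPORT positions. In their simulations of online schedulers, which do not include the GATE-driven one, both give essentially the same mean delay. We know of no earlier bound, uniform in $\Delta$, on the excess delay of GATE-driven scheduling with unlimited grants, and of no earlier proof that such a bound can fail.

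Section 2 sets up the model. Section 3 determines the latency capacity, Section 4 deals with lock-in, and Section 5 considers the other REPORT position.

## 2. THE DELAYED POLLING SYSTEM

We restate the schedule of [2, Section 3] as it is seen at the OLT.

2.1. **Schedule.** Visit $n$ goes to ONU $i(n)\in\{1,\dots,N\}$, where $i(n)\equiv n \pmod N$. It occupies the interval $[T_{n-1},T_n]$ with data for a time $d_n$, followed by a REPORT and guard time of fixed length $s>0$. Write $S=Ns$, and let $C_n=T_n-T_{n-N}$ be the cycle time. A visit is *empty* if $d_n=0$.

Let $A_i(t)$ be the traffic that has arrived at ONU $i$ by time $t$, measured in transmission time, and put $A_i(x,y]=A_i(y)-A_i(x)$. The clock of each ONU is shifted by a constant so that the REPORT of visit $n$ accounts for $A_{i(n)}(T_n)$. The network starts empty: $A_i(t)=0$ for $t\le0$, and $d_n=0$, $T_n=ns$ for $n\le0$.

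In [2], each grant is computed a fixed time before its transmission starts to reach the OLT, and this time is the same for all ONUs. We call it $\Delta>0$. In the notation of [2] it is $\Delta_G+\Delta_O$, essentially the longest round trip time. Let

$$r_i(t)=\max\{T_m:\ T_m\le t,\ i(m)=i\}$$

be the epoch of the latest REPORT of ONU $i$. With unlimited grants the schedule is

$$a_n=r_{i(n)}(T_{n-1}-\Delta),\qquad d_n=A_{i(n)}(a_{n-N},a_n],\qquad T_n=T_{n-1}+d_n+s.\tag{2}$$

We call $a_n$ the *cut-off* of visit $n$. Note that

$$a_n\le T_{n-N},\quad\text{with equality iff } T_{n-1}-T_{n-N}\ge\Delta.\tag{3}$$

2.2. **Traffic and excess delay.** Each ONU sends its data in order of arrival. Delay runs from arrival to reception at the OLT, and *excess delay* is delay minus $\Delta$. If $D_i(t)$ is the amount received from ONU $i$ by time $t$, define

$$Q(t)=\sum_i\big(A_i(t)-D_i(t)\big),\qquad W_i(t)=A_i(t-\Delta)-D_i(t),\qquad W=\sum_iW_i .$$

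Thus $Q$ is the backlog and $W\ge0$ is the part of it that has already waited a round trip. By Little's law, the time average of $W$ is $\rho$ times the mean excess delay of a unit of data.

Traffic is *regulated*, with burst sizes $\sigma_i\geq 0$, if $A_i(x,y]\le\rho_i(y-x)+\sigma_i$ for all $x\le y$. We put $\sigma=\sum_i\sigma_i$. Traffic is *Poisson* if the $A_i$ are independent compound Poisson processes with mean rates $\rho_i$ and a common jump law $B$. For arbitrary traffic we measure burstiness near time $t$ by

$$Z_\eta(t)=\sum_i\ \sup_{x\le y}\Big(A_i(x,y]-\rho_i(y-x)-\eta|x-t|-\eta|y-t|\Big),\qquad\eta>0.$$

Each term of the sum is nonnegative, and $Z_\eta\le\sigma$ for regulated traffic.

For Poisson traffic with $\mathbb EB^2<\infty$ we have $\sup_t\mathbb EZ_\eta(t)<\infty$. To see this, extend the arrivals to the whole line, which can only increase $Z_\eta$. Each term is then at most the sum of four suprema of Lévy processes with drift $-\eta$ and finite variance $v$ per unit time. Each supremum has mean at most $v/2\eta$, by Kingman's bound [7] applied to dyadic skeletons.

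2.3. **Two preliminary facts.** The first, whose argument follows the approach of [1], shows that the excess is at most of order $\Delta$.

**Lemma 1.** *With $\varepsilon=1-\rho>0$, we have $W(t)\le Q(t)\le4(\Delta+3S)/\varepsilon+Z_{\varepsilon/2N}(t)$.*

*Proof.* Group the visits after time $0$ into blocks of $2N+\lceil\Delta/s\rceil$. The overhead of a block is at most $H=\Delta+3S$. The backlog at the start of a block is reported by the end of its first $N$ visits, and these REPORTs are usable in its last $N$ visits. A block starting with backlog at least $2H/\varepsilon$ therefore lasts at least that long, and overhead takes a fraction at most $\varepsilon/2$ of it.

Let $x\le t$ be the last block start with $Q(x)<2H/\varepsilon$. The overhead in $[x,t]$ is at most $2H+\varepsilon(t-x)/2$. Hence

$$Q(t)\le 2H/\varepsilon+2H+\sum_iA_i(x,t]-(\rho+\varepsilon/2)(t-x),$$

which gives the bound. □

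The second describes how the scheduler waits when it runs out of usable REPORTs.

**Lemma 2.** *Suppose $T_{n+N-1}<T_n+\Delta$, and that all data reported before visit $n$ has been granted by visit $n+N-1$. Let $n'$ be the first visit to ONU $i(n)$ with $T_{n'-1}\ge T_n+\Delta$, so that $n'\ge n+2N$. Then visits $n+N,\dots,n'-1$ are empty, $a_k<T_n$ for all $k<n'$, and*

$$T_{n'-1}<T_n+\Delta+S,\qquad a_{n'}=T_n.$$

*Proof.* For $k<n+N$, (3) gives $a_k<T_n$. For $n+N\le k<n'$, write $k=h+j$ with $h\equiv n\pmod N$ and $0\le j<N$. By induction, visits $h,\dots,k-1$ are empty, so

$$T_{k-1}=T_{h-1}+js<T_n+js+\Delta\le T_{n+j}+\Delta.$$

Thus $a_k\le T_{n+j-N}<T_n$, and $d_k=0$ by hypothesis. Finally,

$$T_{n'-1}=T_{n'-N-1}+S<T_n+\Delta+S\le T_{n+N}+\Delta,$$

so $a_{n'}=T_n$. □

## 3. LATENCY CAPACITY

We say that loads with $\rho<1$ are within the *latency capacity* if, for any given burst sizes, the excess delay of regulated traffic has a bound independent of $\Delta$. We show that this holds exactly when $\kappa<1$.

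3.1. **Sufficiency.**

**Proposition 1.** *Suppose $\gamma=1-\kappa>0$.*

*(a) For regulated traffic and any $\Delta$, every cycle time is at most*

$$\overline C=\frac{2\sigma+6S/\gamma}{\gamma\,\theta_{\min}},$$

*and excess delay is at most $3\overline C$.*

*(b) There are constants $K,\eta>0$ and $\lambda\in(0,1)$, depending only on the loads, such that for any traffic, any $\Delta$ and any $t$,*

$$W(t)\le K\sum_{k\ge1}\lambda^k\big(S+Z_\eta(t-k\Delta)\big).\tag{4}$$

*In particular, $\sup_{\Delta,t}\mathbb EW(t)<\infty$ for Poisson traffic with $\mathbb EB^2<\infty$.*

*Proof.* We use a weighted age of the latest REPORTs,

$$\Phi(t)=\sum_i\theta_i\,(t-r_i(t)),\qquad \Phi_n=\Phi(T_n-)=\Phi(T_n)+\theta_{i(n)}C_n .$$

Since $\sum_i\theta_i<1$,

$$\theta_{\min}C_n\le\Phi_n\le C_n,\qquad \Phi(t)\le\Phi_n\ \text{ for } T_{n-1}\le t<T_n.\tag{5}$$

*Step 1: going back one round trip.* Fix $n\ge1$. Let $j\ge1$ be the least integer with $C_{n-jN}\le2S/\gamma$. It exists because cycles before time $0$ have length $S$. Put

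$$m=n-jN,\qquad \ell=T_n-T_{m-N}\ge C_n,\qquad u=T_{m-N}-\Delta.$$

Let $k_i\in(n-N,n]$ be the last visit to ONU $i$, and define

$$x_i=r_i(u),\qquad y_i=T_{k_i-1}-\Delta\in[u,u+\ell],\qquad \xi_i=\big(A_i(x_i,y_i]-\rho_i(y_i-x_i)\big)^+.$$

We claim that

$$\Phi_n+\frac{\gamma\ell}2\le\Phi(u)+\frac{3S}\gamma+\sum_i\xi_i.\tag{6}$$

Let $G_i$ be the total granted to ONU $i$ in visits $m+1,\dots,n$, and let $P_i=G_i-d_{k_i}$. The visit to ONU $i$ in $(m-N,m]$ has cut-off at least $x_i$, while visit $k_i$ has cut-off at most $y_i$. Therefore

$$G_i\le\rho_i\big(\ell-(T_n-T_{k_i-1})+u-x_i\big)+\xi_i.\tag{7}$$

Now $T_{k_i-1}\le T_{k_i}-(G_i-P_i)$. Substituting, collecting the terms in $G_i$ and dividing by $1+\rho_i$, we get

$$G_i\le\theta_i\big(P_i+\ell-(T_n-T_{k_i})+u-x_i\big)+\xi_i.$$

The grants counted in the $P_i$ all precede the last cycle, so $\sum_i\theta_iP_i\le\theta_{\max}(\ell-C_n)$. Also

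$$\sum_i\theta_i(T_n-T_{k_i})=\Phi(T_n)\ge\Phi_n-\theta_{\max}C_n.$$

On summing over $i$, the terms in $C_n$ cancel and

$$\sum_iG_i\le\kappa\ell-\Phi_n+\Phi(u)+\sum_i\xi_i.\tag{8}$$

On the other hand, $\sum_iG_i=\ell-C_m-jS$. The choice of $j$ gives $C_m\le2S/\gamma$ and $(j-1)\,2S/\gamma\le\ell$. Hence $\sum_iG_i\ge\ell-\gamma\ell/2-3S/\gamma$, and (6) follows.

*Step 2: regulated traffic.* We have $\sum_i\xi_i\le\sigma$ and $\ell\ge\Phi_n$. As $u<T_{n-1}$, (5) and (6) give

$$(1+\gamma/2)\,\Phi_n\le\sup_{k<n}\Phi_k+3S/\gamma+\sigma.$$

Since $\Phi_k\le S$ for $k\le0$, induction yields $\Phi_n\le(2\sigma+6S/\gamma)/\gamma$, and so $C_n\le\overline C$. Data is reported within one cycle of its arrival. Once the REPORT is usable, the next visit to its ONU starts within one cycle and ends within another. This proves (a).

*Step 3: arbitrary traffic.* The time $u$ depends on the traffic, so we replace $\Phi$ by an envelope that can be compared at fixed times. Set

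$$\alpha=\frac\gamma8,\qquad\eta=\frac{\alpha^2\theta_{\min}}{2N},\qquad\lambda=\frac{1+\alpha^2}{1+2\alpha},\qquad \Psi(t)=\sup_{n:\,T_{n-1}\le t}\big(\Phi_n-\alpha(t-T_n)^+\big).$$

Then $\Psi\ge0$, $\Psi(t)\le S$ for $t<0$, and

$$\Phi(x)\le\Psi(t)+\alpha(t-x)\quad\text{for }x\le t.\tag{9}$$

Take $n\ge1$ with $T_{n-1}\le t$ and put $h=(t-T_n)^+$. In the notation of Step 1, $0\le t-\Delta-u\le h+\ell$. Every $x_i$ and $y_i$ is thus within $(h+\ell+\Phi(u))/\theta_{\min}$ of $t-\Delta$, so

$$\sum_i\xi_i\le Z_\eta(t-\Delta)+\alpha^2\big(h+\ell+\Phi(u)\big).$$

By (9), $\Phi(u)\le\Psi(t-\Delta)+\alpha(h+\ell)$. Since $\alpha+\alpha^2+\alpha^3\le\alpha(1+2\alpha)$, (6) now gives

$$\Phi_n+4\alpha\ell\le(1+\alpha^2)\Psi(t-\Delta)+\alpha(1+2\alpha)(h+\ell)+3S/\gamma+Z_\eta(t-\Delta).$$

Using $\alpha(1+2\alpha)\le2\alpha$ and $\ell\ge\Phi_n$, and dividing by $1+2\alpha$, we obtain

$$\Phi_n-\alpha h\le\lambda\Psi(t-\Delta)+3S/\gamma+Z_\eta(t-\Delta).$$

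This also holds for $n\le0$, where $\Phi_n\le S$. Taking the supremum over $n$ and iterating,

$$\Psi(t)\le\sum_{k\ge1}\lambda^{k-1}\big(3S/\gamma+Z_\eta(t-k\Delta)\big).\tag{10}$$

To bound $W$, let $T_{n-1}\le t<T_n$ and $v=T_{n-1-N}$. Every ONU has had a complete visit in $[v,t]$, so $W_i(t)\le A_i(r_i(v-\Delta),t-\Delta]$. We have

$$t-v\le C_n+C_{n-1},\qquad\theta_{\min}C_n\le\Psi(t),\qquad\theta_{\min}C_{n-1}\le\Psi(t)+\alpha C_n,$$

and, by (9),

$$\theta_{\min}\big(v-\Delta-r_i(v-\Delta)\big)\le\Psi(t-\Delta)+\alpha(t-v).$$

The intervals $(r_i(v-\Delta),t-\Delta]$ therefore have length at most $K'(\Psi(t)+\Psi(t-\Delta))$, where $K'$ depends only on the loads. Consequently

$$W(t)\le(\rho+N\eta)K'\big(\Psi(t)+\Psi(t-\Delta)\big)+Z_\eta(t-\Delta),$$

and (4) follows from (10). □

3.2. **Necessity.** When $\kappa\ge1$, an echo can be amplified at every round trip. The sources need no bursts for this, only pauses.

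**Proposition 2.** *Suppose $\rho<1\le\kappa$ and $\Delta\ge12S$. There is a fluid traffic, in which ONU $i$ always receives data at rate $\rho_i$ or $0$, for which some grant exceeds*

$$\frac{\Delta-12S}{5(N+1)}.$$

*The maximum excess delay and $\sup_tW(t)$ exceed the same quantity.*

*Proof.* Renumber the ONUs cyclically so that ONU $N$ has the largest load, and put $\rho_0=\rho_N$, $\theta_0=\theta_N$. Then $\kappa=\sum_{j=0}^N\theta_j$.

We construct the traffic in stages. A stage ends with a *train* of $N+1$ visits $p,\dots,p+N$, where $p$ is a multiple of $N$. The train lasts at most $\Delta$, and all traffic defined so far has been granted by its end. Write $x_j=d_{p+j}$ and $X=\sum_{j=0}^Nx_j$. We begin with $p=0$ and no traffic, and add a stage whenever

$$5X+12S\le\Delta.\tag{11}$$

Switch on ONU $j$ at time $T_{p+j}$ for $1\le j<N$, and ONU $N$ at time $T_p$. All cut-offs up to visit $p+N$ precede $T_p$. The new traffic therefore neither overlaps the old nor changes those visits.

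The first REPORT to announce new traffic is that of ONU $N$ at $\tau=T_{p+N}$. By (3), the next $N-1$ visits are empty, so Lemma 2 applies with $n=p+N$. All visits after the train are empty until the visit $p'=n'$, for which

$$T_{p'-1}=\tau+\Delta+\omega,\quad 0\le\omega<S,\qquad a_{p'}=\tau.$$

Let $x'_j=d_{p'+j}$ and $X'_j=\sum_{k<j}x'_k$. Then $x'_0=\rho_0(S+\sum_{k>0}x_k)$.

In $(\tau,T_{p'-1}]$, ONU $j$ reports at the times $\tau+js+qS$, $q=0,1,\dots$. For $1\le j\le N$, provided $X'_j+js\le\Delta$, it follows that

$$a_{p'+j}=\tau+js+S\lfloor(\omega+X'_j)/S\rfloor,\qquad x'_j=\rho_j\,(a_{p'+j}-T_{p+j}).$$

As $T_{p+j}=\tau-\sum_{k>j}x_k-(N-j)s$, we obtain

$$x'_j=\rho_j\Big(\sum_{k<j}x'_k+\sum_{k>j}x_k+\beta_j\Big),\qquad 0\le j\le N,\tag{12}$$

with $\beta_0=S$ and $0\le\beta_j\le2S$.

The proviso holds by induction on $j$. Indeed, (12) gives

$$X'_{j+1}+X+2S\le(1+\rho_j)(X'_j+X+2S),$$

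and $\prod_{j=0}^N(1+\rho_j)\le2e^{\rho}<6$. Every partial sum of the $x'_j$, including their total $X'$, is therefore at most $5X+10S$. By (11), visits $p',\dots,p'+N$ last at most $\Delta$. We switch off ONU $j$ at time $a_{p'+j}$, $1\le j\le N$. This leaves these visits unchanged and makes them a train.

It remains to show that trains grow. Let $V(x)=\sum_{j=0}^N\theta_j\sum_{k>j}x_k$. Adding $\rho_jx'_j$ to both sides of (12) and dividing by $1+\rho_j$ gives

$$x'_j=\theta_j\Big(X'-\sum_{k>j}x'_k+\sum_{k>j}x_k+\beta_j\Big).$$

Summing over $j$,

$$V(x')\ge V(x)+(\kappa-1)X'+\theta_0S.\tag{13}$$

Since $\kappa\ge1$ and $V(x)\le\kappa X$, condition (11) must eventually fail. One of the $N+1$ grants in the last train then has the stated size. All the data of a grant counts in $W$ when the visit starts, and the excess delay of its last bit is at least the size of the grant. □

Without the overhead terms, (12) is the recursion for the visit times of a fluid polling system with *exhaustive* service and $N+1$ queues of loads $\theta_0,\dots,\theta_N$, since $\rho_j=\theta_j/(1-\theta_j)$. The condition $\kappa<1$ says that this system, in which the heaviest ONU appears twice, has load less than one. When $\kappa>1$, (13) gives $V(x')\ge\kappa V(x)$, so $O(\log(\Delta/S))$ round trips suffice.

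3.3. **Load thresholds.** Since $\rho=\sum_i\theta_i/(1-\theta_i)\le\sum_i\theta_i/(1-\theta_{\max})$, with equality only for equal loads, the boundary $\kappa=1$ meets $\rho=1$ only at the symmetric point. The largest possible loss is as follows.

**Corollary.** *All loads with*

$$\rho<\rho^*_N=2(\sqrt2-1)+\frac{(\sqrt2-1)^2}N$$

*are within the latency capacity. For $N\ge2$, some loads with $\rho=\rho_N^*$ are not.*

*Proof.* If ONU 1 is the heaviest, $\kappa\ge1$ is equivalent to

$$\frac2{1+\rho_1}+\sum_{j\ge2}\frac1{1+\rho_j}\le N.$$

By the Cauchy–Schwarz inequality, this implies $N(N+\rho)\ge(N-1+\sqrt2)^2$, that is, $\rho\ge\rho_N^*$. Equality holds throughout when $1+\rho_j=(N-1+\sqrt2)/N$ for $j\ge2$ and $1+\rho_1$ is $\sqrt2$ times this value. □

EXAMPLE 1. We have $\rho^*_2\approx0.914$ and $\rho^*_{20}\approx0.837$. Consider also the traffic mix of [2, Section 5.3], where five of twenty ONUs have five times the load of the others. On one wavelength with unlimited grants, it reaches $\kappa=1$ at $\rho\approx0.966$.

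## 4. LOCK-IN

The pauses in Proposition 2 are matched to the schedule. We now show that, for some stable loads, long cycles persist under steady traffic.

4.1. **Sustained traffic.** Let $N\ge3$, and let $\nu_1,\dots,\nu_N>0$ have sum $\nu<1$ and satisfy

$$\nu_1>\frac12,\qquad g:=\nu_1\sum_{2\le j<l\le N}\nu_j\nu_l-(1-\nu)>0.\tag{14}$$

Traffic is *sustained* on a time interval if $A_i(x,y]\ge\nu_i(y-x)$ for every $i$ and every subinterval $(x,y]$ of length at least $\Delta/2$. Put

$$K_0=\frac{2N+2}{\nu_{\min}^2(1-\nu_1)}.$$

**Proposition 3.** *Assume (14) and $\Delta\ge S/g$. If $Q(t_0)\ge K_0\Delta$ and traffic is sustained on $[t_0,\infty)$ then, whatever happened before $t_0$,*

$$W(t)\ge\frac{\nu_1^2}{1-\nu_1}\,\Delta>\frac\Delta2\qquad\text{for all }t\ge t_0+K_0\Delta.$$

*Proof.* Let $x_*=\nu_1\Delta/(1-\nu_1)$, so that $x_*=\nu_1(\Delta+x_*)$ and $x_*>\Delta\ge S$. Call a visit $n$ to ONU 1 *locked* if $T_{n-N-1}\ge t_0$ and

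(i) $T_{n-1}-T_{n-N}\ge\Delta$;

(ii) $d_{n-N}\ge x_*$ and $d_n\ge x_*$;

(iii) $d_{n-N+j-1}\ge\nu_jx_*$ for $2\le j\le N$.

Visit $n-N+j-1$ is the last one to ONU $j$ before $n$.

*Step 1: a locked visit is followed by another.* Let $n$ be locked. By (3) and (i), $a_n=T_{n-N}$. Since $d_n\ge\Delta$, we also have $a_{n+j-1}=T_{n-N+j-1}$ for $2\le j\le N$. The previous cut-off of ONU $j$ is at most $T_{n-N-1}$, so

$$d_{n+j-1}\ge A_j(T_{n-N-1},T_{n-N}]\ge\nu_jx_*.$$

Moreover, the new data reported by ONU 1 at $T_n$ amounts to

$$A_1(T_{n-N},T_n]\ge\nu_1(\Delta+x_*)=x_*.\tag{15}$$

If $T_{n+N-1}-T_n\ge\Delta$, this data is granted in visit $n+N$, which is then locked.

Otherwise Lemma 2 applies. The scheduler makes empty visits until $n'$, where it grants (15). Thus $d_{n'}\ge x_*$, and for $2\le j\le N$,

$$a_{n'+j-1}=T_{n'-N+j-1}\ge T_n+\Delta-S,\qquad a_{n'-N+j-1}=T_{n-N+j-1}.$$

The interval between these two cut-offs contains visit $n$ and the visits to ONUs $l>j$ just before it. By (ii) and (iii),

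$$d_{n'+j-1}\ge\nu_j\Big(x_*\sum_{l>j}\nu_l+x_*+\Delta-S\Big)\ge\nu_jx_*.$$

Summing over $j\geq 2$ and using $x_*+\Delta=\Delta/(1-\nu_1)$,

$$T_{n'+N-1}-T_{n'}\ \ge\ \frac{\Delta}{1-\nu_1}\Big(\nu_1\sum_{2\le j<l}\nu_j\nu_l+\nu-\nu_1\Big)-S\ =\ \Delta+\frac{g\Delta}{1-\nu_1}-S\ \ge\ \Delta.$$

Hence $d_{n'+N}=A_1(T_n,T_{n'}]\ge\nu_1(\Delta+x_*)=x_*$, and visit $n'+N$ is locked. In particular, after a locked visit, every grant to ONU 1 is either zero or at least $x_*$.

*Step 2: a large backlog produces a locked visit.* Let $L=K_0\Delta/(2N+2)$, so that $\nu_{\min}^2L=x_*+\Delta$. Since $\nu_{\min}<1/4$, we have $L>16(x_*+\Delta)$. We claim there is a visit $n$ such that

$$b:=\max(T_{n-1},t_0)\le t_0+K_0\Delta,\qquad T_n-b\ge L.$$

If not, every ONU would report in $(t_0,t_0+NL]$, and all the data so reported would be received by $t_0+(2N+1)L+\Delta$. This is impossible since $Q(t_0)\ge(2N+2)L$.

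Let $n_1$ be the first visit with cut-off at least $T_n$. Then $n_1\ge n+N$, and all earlier cut-offs are at most $b$. Visit $n_1$ therefore grants all that its ONU received in $(b,T_n]$, and $d_{n_1}\ge\nu_{\min}L\ge\Delta$. For $n_1<k<n_1+N$, (3) then gives $a_k=T_{k-N}\ge T_n$, so $d_k\ge\nu_{\min}L$ as well.

For $n_1+N\le k<n_1+2N$, we have $d_{k-1}\ge\Delta$ by induction, so $a_k=T_{k-N}$. Visit $k$ thus grants all that its ONU received during visit $k-N$, and $d_k\ge\nu_{\min}^2L\ge x_*$. The visit to ONU 1 in this last range is locked.

*Step 3: the bound on $W$.* For $b\le t\le b+L/2$, the part of grant $n$ still to be received gives $W(t)\ge L/2-s\ge x_*$. From $b+L/2$ until the start of the first visit $k\ge n_1$ to ONU 1,

$$W_1(t)\ge A_1(b,t-\Delta]\ge\nu_1(L/2-\Delta)\ge x_*.$$

Afterwards, $W_1$ decreases only while ONU 1 sends data. By Steps 1 and 2, this happens in visits $k$ with $d_k\ge x_*$ and $a_k\ge t_0$. Since $T_{k-1}-\Delta\ge a_k$,

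$$W_1(T_{k-1}+v)\ge d_k-v+A_1(a_k,a_k+v],\qquad 0\le v\le d_k.$$

For $v\le\Delta/2$, this is at least $x_*-\nu_1\Delta=\nu_1x_*$. For $v\ge\Delta/2$, it is at least $d_k-(1-\nu_1)v\ge\nu_1x_*$. □

EXAMPLE 2. Condition (14) holds for three ONUs with rates $0.52$, $0.23$ and $0.23$. It holds at total load $0.96$ for twenty ONUs, one with rate $0.51$ and the others sharing $0.45$ equally. With constant rate traffic on the whole time axis, (2) always has the periodic solution $d_n=\nu_{i(n)}S/(1-\nu)$, whose excess delay is bounded independently of $\Delta$. The proof of Proposition 3 makes no assumption on the past. For $\Delta\ge S/g$, one burst of size $K_0\Delta$ therefore takes the network away from this solution permanently.

4.2. **Poisson traffic.** Random traffic both creates large backlogs and occasionally ceases to be sustained. As in the Freidlin–Wentzell theory of metastability [6], we compare the exponential costs of the two events. The first vanishes as $\rho\to1$, while the second does not.

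**Proposition 4.** *Let $N\ge3$. Fix a jump law $B$ of finite mean and proportions $p_i>0$ with $\sum_ip_i=1$ and $p_1>1/2$. There is $\rho_c<1$ such that, for Poisson traffic with loads $\rho p_i$ and any fixed $\rho\in(\rho_c,1)$,*

$$\lim_{\Delta\to\infty}\ \liminf_{t\to\infty}\ \mathbb P\big(W(t)\ge\Delta/2\big)=1.\tag{16}$$

*If $B$ is heavy-tailed, in the sense that $\log\mathbb P(B>x)=o(x)$, then (16) holds whenever the loads themselves satisfy (14).*

*Proof.* Choose $\nu<1$ so close to one that $\nu_i=\nu p_i$ satisfy (14). This fixes $K_0$. Choose $\nu<\nu'<\bar\rho<1$ and $\delta>0$ with $(1-4\delta)\nu'\ge\nu$, and let $\rho\in[\bar\rho,1)$.

Divide time into slots of length $\delta\Delta$. Call a slot *thin* if some ONU $i$ receives less than $\nu'p_i\delta\Delta$ in it. The traffic stochastically dominates Poisson traffic of load $\bar\rho$. By Chernoff's bound for the lower tail, there is therefore $c>0$, independent of $\rho$, such that a slot is thin with probability at most $Ne^{-3c\Delta}$.

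Let $t\ge e^{2c\Delta}$ and $I=[t-e^{2c\Delta},t]$. With probability tending to one as $\Delta\to\infty$, uniformly in $t$, no slot in $I$ is thin. Traffic is then sustained on $I$, because whole slots cover a fraction at least $1-4\delta$ of any interval of length at least $\Delta/2$.

Now put $\varepsilon=1-\rho$ and divide $I$ into blocks of length $\tau=2K_0\Delta/\varepsilon$. Call a block *heavy* if it receives at least $(1+\varepsilon/2)\tau$ of traffic. At the end of a heavy block, $Q\ge K_0\Delta$. The number of arrivals in a block is Poisson with mean $(1-\varepsilon)\tau/\mathbb EB$. It exceeds $(1+\varepsilon)\tau/\mathbb EB$ with probability $e^{-(J+o(1))\tau}$, where

$$J=\frac1{\mathbb EB}\Big((1+\varepsilon)\log\frac{1+\varepsilon}{1-\varepsilon}-2\varepsilon\Big)\le\frac{4\varepsilon^2}{\rho\,\mathbb EB}.$$

Given this event, the block is heavy with probability tending to one, by the law of large numbers. Choose $\rho_c\in[\bar\rho,1)$ so that $8K_0\varepsilon/(\rho\,\mathbb EB)<c$ for all $\rho\in(\rho_c,1)$. For such $\rho$ and large $\Delta$, a block is heavy with probability at least $e^{-c\Delta}$. The blocks are independent and their number is $e^{(2c+o(1))\Delta}$. With probability tending to one, some heavy block therefore ends at a time $t_0\le t-K_0\Delta$.

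The value $W(t)$ depends only on arrivals up to $t-\Delta$. We may thus replace the traffic from $t$ onwards by a burst of size $\Delta$ at each ONU, followed by constant rates $\nu_i$. On the two events above, the modified traffic is sustained on $[t_0,\infty)$. Proposition 3 gives $W(t)\ge\Delta/2$, which proves (16).

In the heavy-tailed case, take $\bar\rho=\rho$, with $\nu<\rho$ close enough for (14) to hold. Use blocks of unit length, calling a block heavy if it contains a jump larger than $K_0\Delta+1$. This has probability $e^{-o(\Delta)}$, and the rest of the proof is unchanged. □

By Little's law, the long-run mean delay in Proposition 4 is at least $(3/2-o(1))\Delta$. Suppose $\mathbb EB^2<\infty$, as for packets of fixed size. For the same proportions $p_i$, mean excess delay is then $O(1)$ when $\kappa<1$, by Proposition 1. It is of exact order $\Delta$ when $\rho_c<\rho<1$, by Proposition 4 and Lemma 1. The change of order occurs strictly inside the stability region.

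## 5. REPORTING BEFORE THE DATA

The EPON standard leaves the position of the REPORT within a transmission open [8]. Suppose it is sent first and announces the arrivals up to the start of the visit. Absorbing its duration into $\Delta$, we obtain recursion (2) with

$$r_i(t)=\max\{T_{m-1}:\ T_{m-1}\le t,\ i(m)=i\}.\tag{17}$$

The overhead per visit is unchanged.

**Proposition 5.** *With REPORT epochs given by (17), both parts of Proposition 1 hold for all loads with $\rho<1$, on replacing $\gamma$ by $1-\rho$ and $\theta_{\min}$ by $\rho_{\min}$.*

*Proof.* Take $\Phi(t)=\sum_i\rho_i(t-r_i(t))$. With $k_i$ as in Step 1 of Proposition 1, we now have

$$\Phi_n=\Phi(T_n-)=\sum_i\rho_i\,(T_n-T_{k_i-1}).$$

The largest of these ages is $C_n$, so (5) holds with $\rho_{\min}$ in place of $\theta_{\min}$. Inequality (7) is unchanged. Summing it directly gives

$$\sum_iG_i\le\rho\,\ell-\Phi_n+\Phi(u)+\sum_i\xi_i,$$

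which is (8) with $\rho$ in place of $\kappa$. The remainder of Step 1, and Steps 2 and 3, apply as written with these substitutions. □

## 6. CONCLUSIONS

On a single wavelength with round robin polling and unlimited grants, GATE-driven scheduling has two capacity limits. Stability requires $\rho<1$. A worst-case delay of one round trip plus a constant requires $\kappa<1$, which can cost up to 17% of the channel. In part of the gap between the two, a transient backlog leaves a permanent excess of order $\Delta$, and Poisson traffic near capacity produces such an excess in the long run. Sending the REPORT before the data closes the gap.

Our negative results rely on grants of order $\Delta$ and so do not apply when grants have a fixed upper limit. Proposition 4 is asymptotic. For light-tailed traffic its proof gives a value of $\rho_c$ very close to one, and it uses a time horizon exponential in $\Delta$. The exact threshold for Poisson traffic remains open, as does the latency capacity of an EPON with several wavelengths or a general polling table.

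## REFERENCES

[1] E. Altman, S. Foss, E. Riehl and S. Stidham, Performance bounds and pathwise stability for generalized vacation and polling systems, *Operations Research* 46(1), 1998.

[2] N. Antunes, C. Fricker, Ph. Robert and J. Roberts, Upstream traffic capacity of a WDM EPON under online GATE-driven scheduling, arXiv:1002.2384, 2010.

[3] F. Aurzada, M. Scheutzow, M. Herzog, M. Maier and M. Reisslein, Delay analysis of Ethernet passive optical networks with gated service, *Journal of Optical Networking* 7(1), 2008.

[4] F. Aurzada, M. Scheutzow, M. Reisslein and M. Maier, Towards a fundamental understanding of the stability and delay of offline WDM EPONs, *Journal of Optical Communications and Networking* 2(1), 2010.

[5] R. L. Cruz, A calculus for network delay, Part I: Network elements in isolation, *IEEE Transactions on Information Theory* 37(1), 1991.

[6] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

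[7] J. F. C. Kingman, Some inequalities for the queue GI/G/1, *Biometrika* 49, 1962.

[8] A. Mercian, M. P. McGarry and M. Reisslein, Impact of report message scheduling (RMS) in 1G/10G EPON and GPON (extended version), arXiv:1312.0994, 2013.

[9] H. Song, B.-W. Kim and B. Mukherjee, Multi-thread polling: a dynamic bandwidth distribution scheme in long-reach PON, *IEEE Journal on Selected Areas in Communications* 27(2), 2009.

[10] R. D. van der Mei and J. A. C. Resing, Polling systems with two-phase gated service: heavy traffic results for the waiting time distribution, *Probability in the Engineering and Informational Sciences* 22, 2008.
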